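\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Optimal Revenue Guarantees for Selling a Common-Value Good to No-Regret Bidders}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent I determine the highest revenue that a seller of one good with a bounded pure common value can guarantee across all information structures and all Bayes coarse correlated equilibria. The seller may use any finite or compact continuous mechanism that lets bidders opt out. The formula is exact for every prior, every number of bidders $N$, and every allowance for regret. Two actions per bidder suffice: each bidder orders the good or does not, and the winner pays an explicit price that depends on the number of orders. For a non-degenerate prior and zero regret, the optimal guarantee falls short of the expected value by $(2D+o(1))/\sqrt N$, where $D$ measures the dispersion of the prior. The optimal shortfall against Bayesian bidders is asymptotically half as large, so it takes four no-regret bidders to replace one Bayesian bidder. If regret is measured signal by signal and rounds are drawn independently, a sequential auction recovers the Bayesian shortfall to first order.
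\end{abstract}

\section{Introduction}

A seller who faces bidding algorithms typically knows little about their data and less about how they use it. One property the seller can reasonably expect is \emph{no regret}: over many auctions, no bidder would have done much better by repeating a single action. The outcomes consistent with this property are the Bayes coarse correlated equilibria (BCCE). \citet{Zhang} calls the lowest revenue over all information structures and all BCCE the \textbf{coarse revenue guarantee}, and computes it for the first-price auction with common values. It can be very low. With two bidders and a value uniform on $[0,1]$, it is $0.047$, and the best reserve price raises it only to $0.106$.

These numbers may reflect the bidders, or they may reflect the auction. To tell the two apart one needs the optimal mechanism, which \citet{Zhang} leaves open. For Bayesian bidders, the step from the first-price auction \citep{BBM} to the optimal mechanism was taken by \citet{BD21}. This paper takes that step for no-regret bidders. Throughout, there is one good with a bounded pure common value. Mechanisms are finite, or compact and continuous, and let each bidder opt out.

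\paragraph{The optimal mechanism}
Theorem \ref{thm:main} gives the optimal guarantee for every prior, every $N$, and every bound $\eps\ge0$ on average regret. The seller can restrict attention to \emph{order auctions}. Each bidder says whether they want the good, a lottery selects one of those who do, and only the winner pays. The price is a nondecreasing function of the number of orders. Both the lottery and the prices are explicit functions of one weight per bidder, so the design problem reduces to the choice of $N$ numbers. Equal weights are not always best.

For the uniform prior and zero regret, the optimal guarantee is
\[
\frac12-\binom{2N+1}{N}2^{-2N-1}.
\]
With two bidders it is $3/16$, about four times the first-price guarantee. With four no-regret bidders it exceeds what the first-price auction without a reserve guarantees against any number of Bayesian bidders.

\paragraph{The cost of coarseness under optimal design}
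For the first-price auction, the coarse and Bayesian guarantees differ by a term of order $\log N/N$ under the density assumption of \citet{Zhang}. The gap between the two \emph{optimal} guarantees is of the larger order $1/\sqrt N$. For every non-degenerate prior, Theorems \ref{thm:rate} and \ref{thm:context} show that the optimal shortfall from the expected value is asymptotically $2D/\sqrt N$ against bidders with zero regret and $D/\sqrt N$ against Bayesian bidders. Coarseness therefore costs a factor of four in the number of bidders, whatever the prior. Theorem \ref{thm:rate} also covers small positive regret. Once $N$ is much larger than $\eps^{-2/3}$, the shortfall is asymptotically $3(D/2)^{2/3}\eps^{1/3}$.

\paragraph{Contextual algorithms}
Many algorithms have no regret against rules that map their own signal to an action. When values and signals are drawn independently across rounds, Theorem \ref{thm:context} shows that this property removes the factor of four. The seller serves the bidders in a fixed order and makes each bidder's allocation and payment independent of those who come later. The bidders then cannot sustain correlated play.

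Section \ref{sec:lit} reviews earlier work and Section \ref{sec:model} sets up the model. Section \ref{sec:bound} bounds the guarantee of every mechanism, and Section \ref{sec:char} shows that order auctions match the bound. Section \ref{sec:context} treats contextual and Bayesian bidders, Section \ref{sec:unknown} an unknown prior, and Section \ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\section{Related Literature}\label{sec:lit}

The paper draws on three lines of work.

First, it belongs to the literature on revenue guarantees with common values. \citet{Du} shows that the full surplus can be guaranteed as the number of Bayesian bidders grows. \citet{BD21} find the optimal Bayesian mechanism and establish the rate $1/\sqrt N$. My upper bound for Bayesian bidders is a version of their argument with independent exponential signals, included to identify the constant. The closest mechanisms are those of \citet{BDZ}, who also consider coarse equilibria. In their model buyers choose whether to order, goods are rationed, and the price depends on the number of orders. They characterize the pricing rules under which the expected price converges to the expected value in large markets. The format and its extraction of the full surplus in the limit are theirs. To my knowledge, the exact optimum over all mechanisms at finite $N$, the weighted rationing it requires, and the factor of four are new.

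Second, the proofs use duality, as in \citet{Du}. The upper bound replaces a mechanism's actions by mixtures derived from Lagrange multipliers. This is the coarse form of the dual reduction of \citet{Myerson}, which \citet{BD24b} develop for guarantees, and I do not claim the reduction to two actions as a new principle. Recovering transfers from a function with mean zero, as I do in Section \ref{sec:context}, follows \citet{BD21,BD24a}. My rationing lottery adapts a coupling of conditioned Bernoulli vectors from \citet{Broman}.

Third, the paper concerns design for learning agents. \citet{HST} connect no-regret learning in Bayesian games to coarse equilibria. \citet{Braverman} study a seller facing one learning buyer who knows their value, and \citet{Camara} relate design for a single no-regret agent to informational robustness. Here there are many bidders, and the seller must guard against correlation among their actions.

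\section{Model}\label{sec:model}

There are $N$ risk-neutral buyers, $\mathcal N=\{1,\dots,N\}$, and one good that the seller values at zero. The common value $v\in V=[0,\bar v]$ has an arbitrary prior $\mu$, with mean $m$, cdf $F$, and quantile function $F^{-1}$. The prior is \emph{non-degenerate} if it is not a point mass. Let $\Phi_\mu(u)=\int_0^uF^{-1}(z)\,dz$. For $u\in[0,1]$ and $y=F^{-1}(u)$,
\begin{equation}\label{eq:Phi}
\Phi_\mu(u)=uy-\E(y-v)^+=\int_0^{\bar v}\big(u-F(x)\big)^+dx .
\end{equation}

A \emph{mechanism} $M$ consists of compact metric action sets $A_i$ and continuous allocation and payment rules $q_i,t_i$ on $A=\prod_iA_i$, with $q_i\ge0$ and $\sum_iq_i\le1$. Each buyer has an opt-out action $0$, for which $t_i(0,a_{-i})\le0$ for all $a_{-i}$. The seller may withhold the good, charge losers, pay subsidies, and discriminate among buyers. All finite mechanisms with an opt-out action are covered, including standard auctions on any grid of bids.

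Buyer $i$'s payoff is $u_i(v,a)=vq_i(a)-t_i(a)$. The gain from switching to action $b$ is
\[
g_i(b,v,a)=u_i(v,b,a_{-i})-u_i(v,a).
\]

\begin{definition}[Coarse equilibrium]
For $\eps\ge0$, a distribution $\sigma$ on $V\times A$ with value marginal $\mu$ is an \emph{$\eps$-BCCE} if $\E_\sigma[g_i(b,v,a)]\le\eps$ for every buyer $i$ and every $b\in A_i$.
\end{definition}

Signals do not appear because a fixed deviation ignores them. As in Lemma 1 of \citet{Zhang}, these distributions are the coarse equilibrium outcomes of all information structures taken together. Define
\[
CRG(M,\eps)=\inf_{\sigma\ \eps\text{-BCCE}}\E_\sigma\Big[\sum_it_i(a)\Big],
\qquad
CRG_N^*(\eps)=\sup_M CRG(M,\eps),
\]
and write $CRG^*_N$ for $CRG_N^*(0)$.

\section{A Bound for Every Mechanism}\label{sec:bound}

Fix weights $\lambda\in(0,\infty)^N$, and let $|\lambda|=\sum_i\lambda_i$ and $p_i=\lambda_i/(1+\lambda_i)$. Suppose each buyer $i$ is \emph{active} independently with probability $p_i$, and let $K$ be the number of active buyers. Write
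\[
\rho_k=\Pr(K=k),\qquad C_k=\Pr(K\le k).
\]
Match higher values to higher counts, so that $K=k$ when the quantile of $v$ lies between $C_{k-1}$ and $C_k$. The expected value given $k\in\{0,\dots,N\}$ active buyers is then
\[
w_k=\frac{\Phi_\mu(C_k)-\Phi_\mu(C_{k-1})}{\rho_k}.
\]
Define
\begin{equation}\label{eq:W}
W(\lambda)=\sum_{k=1}^N\rho_k\,w_{k-1}.
\end{equation}
This is the revenue of a seller who, when $k$ buyers are active, collects the value that would have been inferred from $k-1$ of them.

\begin{proposition}[Upper bound]\label{prop:upper}
For every mechanism $M$ and every $\eps\ge0$, an $\eps$-BCCE exists, and
\[
CRG(M,\eps)\le\sup_{\lambda\in(0,\infty)^N}\big\{W(\lambda)-\eps|\lambda|\big\}.
\]
If $M$ is anonymous, that is, unchanged by relabeling the buyers, the supremum may be restricted to equal weights.
\end{proposition}

The proof is in Appendix \ref{app:upper}. By duality, a guarantee is certified by one mixed deviation and one weight $\lambda_i$ for each buyer. Let active buyers play their deviation and let the others opt out. When the odds of being active equal $\lambda_i$, the payments of active buyers cancel from the certificate. What is left is at most $W(\lambda)$, however the good is allocated.

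\section{Characterization}\label{sec:char}

\subsection{The Order Auction}

For $B\subseteq\mathcal N$ let $\lambda^B=\prod_{i\in B}\lambda_i$, and let $e_k=\sum_{|B|=k}\lambda^B$. Put
\[
d_k=\frac{\rho_{k+1}}{\rho_k}=\frac{e_{k+1}}{e_k}\qquad(0\le k\le N).
\]
Newton's inequalities give $e_k^2\ge e_{k-1}e_{k+1}$, so $d_0\ge d_1\ge\dots\ge d_N=0$. For $0\le j\le N-1$, let $\delta_j=d_j-d_{j+1}\ge0$ and $x_j=F^{-1}(C_j)$.

\begin{definition}[Order auction]
In the \emph{order auction} with weights $\lambda$, each buyer either orders (action $1$) or opts out. If nobody orders, there is no sale. If the set $S$ of buyers who order has $k\ge1$ members, the seller draws a set $B\subseteq\mathcal N$ of size $k-1$ with probability $\lambda^B/e_{k-1}$ and selects the winner uniformly from $S\setminus B$. The winner pays
\begin{equation}\label{eq:price}
P_k=\frac1{\rho_k}\sum_{j=0}^{N-1}\delta_jx_j\big(\min\{C_j,C_{k-1}\}-C_jC_{k-1}\big),
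\end{equation}
and the other buyers pay nothing.
\end{definition}

With equal weights, the winner is uniform on $S$. With unequal weights, the lottery ensures that the weighted incentive of the remaining buyers to order depends on $S$ only through its size. The prices then bound the sum of revenue and this incentive below by a function of the value alone.

\begin{proposition}[Guarantee of the order auction]\label{prop:lower}
The prices satisfy $0\le P_1\le\dots\le P_N\le\bar v$. For every value $v$ and action profile $a$,
\begin{equation}\label{eq:cert}
\sum_it_i(a)+\sum_i\lambda_i\,g_i(1,v,a)\ \ge\ \psi(v):=\sum_{j=0}^{N-1}\delta_j\big[x_jC_j-(x_j-v)^+\big].
\end{equation}
Moreover $\E_\mu[\psi(v)]=W(\lambda)$, so every $\eps$-BCCE yields revenue at least $W(\lambda)-\eps|\lambda|$.
\end{proposition}

The proof is in Appendix \ref{app:char}. Since \eqref{eq:cert} holds pointwise, it applies to any finite history of play. If no buyer's average regret against always ordering exceeds $\eps$, average revenue is at least the average of $\psi(v)$ less $\eps|\lambda|$.

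\subsection{Main Result}

\begin{theorem}[Optimal coarse revenue guarantee]\label{thm:main}
For every prior on $[0,\bar v]$, every $N\ge1$, and every $\eps\ge0$,
\begin{equation}\label{eq:main}
CRG_N^*(\eps)=\sup_{\lambda\in(0,\infty)^N}\big\{W(\lambda)-\eps|\lambda|\big\},
\end{equation}
and order auctions come arbitrarily close to this guarantee. If $\eps>0$, or if $0$ is in the support of $\mu$, an order auction among a possibly empty subset of the buyers attains it.
\end{theorem}

Equation \eqref{eq:main} follows from Propositions \ref{prop:upper} and \ref{prop:lower}. Attainment is proved in Appendix \ref{app:char}.

\begin{example}[Uniform values]
Let $\mu$ be uniform on $[0,1]$ and $\eps=0$. Then $w_k=C_k-\rho_k/2$. With $K'$ an independent copy of $K$,
\[
W(\lambda)=\Pr(K>K')-\tfrac12\Pr(K=K'+1)=\tfrac12-\tfrac12\Pr\big(K-K'\in\{0,1\}\big).
\]
By Fourier inversion, the last probability is
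\[
\frac1{2\pi}\int_{-\pi}^{\pi}(1+\cos\theta)\prod_i\big[1-2p_i(1-p_i)(1-\cos\theta)\big]\,d\theta .
\]
Every factor in the product is nonnegative and is smallest at $p_i=1/2$. Hence $\lambda=(1,\dots,1)$ is optimal. At these weights $K-K'+N$ is binomial with parameters $2N$ and $1/2$, so
\[
CRG^*_N=\frac12-\binom{2N+1}{N}2^{-2N-1}.
\]
For $N=2$, the optimal auction charges $3/16$ if one buyer orders and $3/8$ if both do. For $N=4$ the guarantee is $65/256$, which is above the limit $1/4$ of both first-price guarantees. Table \ref{tab} gives further values.
\end{example}

\begin{table}[ht]
\centering\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lccccccc}
\toprule
$N$ & 2 & 3 & 5 & 10 & 20 & 50 & 100\\
\midrule
First-price, coarse & .0471 & .0939 & .1453 & .1916 & .2178 & .2353 & .2419\\
First-price, Bayesian & .1667 & .2000 & .2222 & .2368 & .2436 & .2475 & .2487\\
Optimal, coarse & .1875 & .2266 & .2744 & .3318 & .3776 & .4212 & .4439\\
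\bottomrule
\end{tabular}
\caption{Guarantees for the uniform prior. The first two rows, which have no reserve price, are from \citet{Zhang}.}\label{tab}
\end{table}

The buyers are identical, but treating them identically can be costly.

\begin{example}[Anonymity can lower the guarantee]
Let $N=2$ and $\eps=0$, and let $v=1$ with probability $1/4$ and $v=2$ otherwise. With $p_2=1/2$ and $p_1\to1$, $W$ tends to $\frac12\cdot1+\frac12\cdot\frac32=\frac54$.

Now let $p_1=p_2=p$. For $p\le1/2$, we have $W=2-2(1-p)^2-p/(2-2p)$, which increases to $1$. For $p\ge\sqrt3/2$, we have $W=1-(1-p)^2\le1$. In between,
\[
W=1-(1-p)^2+\frac{p(3/4-p^2)}{2(1-p)}=\frac54+\frac{p^3-6p^2+\frac{29}4p-\frac52}{2(1-p)} .
\]
On $[0,1]$ the cubic is largest at $p=2-\sqrt{57}/6$, where it is below $-0.015$. By Proposition \ref{prop:upper}, no anonymous mechanism guarantees more than $1.235$, whereas $CRG_2^*\ge1.25$.
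\end{example}

\subsection{Large Markets}

Let $\varphi$ and $\Psi$ be the standard normal density and cdf. Put $I(u)=\varphi(\Psi^{-1}(u))$, with $I(0)=I(1)=0$, and define
\[
D=\int_0^{\bar v}I(F(x))\,dx .
\]
This measure of dispersion is positive exactly when $\mu$ is non-degenerate. For the uniform prior on $[0,1]$, it is $1/(2\sqrt\pi)$.

\begin{theorem}[Rate of convergence]\label{thm:rate}
Let $\mu$ be non-degenerate. Along any sequence with $N\to\infty$ and $0\le\eps\to0$,
\begin{equation}\label{eq:rate}
m-CRG_N^*(\eps)=(1+o(1))\min_{0<p<1}\left\{\frac{D}{\sqrt{Np(1-p)}}+\frac{\eps Np}{1-p}\right\}.
\end{equation}
The right side is $(1+o(1))\,2D/\sqrt N$ if $\eps N^{3/2}\to0$, and $(1+o(1))\,3(D/2)^{2/3}\eps^{1/3}$ if $\eps N^{3/2}\to\infty$.
\end{theorem}

The proof is in Appendix \ref{app:char}. In \eqref{eq:W} the seller gives up the information carried by one unit of $K$. This costs about $D$ divided by the standard deviation of $K$, and each buyer contributes at most $1/4$ to the variance.

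\section{Contextual and Bayesian Bidders}\label{sec:context}

An \emph{information structure} is a joint law of $(v,s_1,\dots,s_N)$ with value marginal $\mu$, where buyer $i$ observes $s_i$.

\begin{definition}[Contextual equilibrium]
A \emph{contextual $\eps$-equilibrium} consists of a random variable $\omega$ independent of $(v,s)$ and actions $a_i$ that are measurable functions of $(s_i,\omega)$, such that $\E[g_i(b(s_i),v,a)]\le\eps$ for every $i$ and every measurable rule $b$ from buyer $i$'s signals to $A_i$.
\end{definition}

This describes learning when $(v,s)$ is drawn independently from the same law in each round, and each buyer has expected average regret at most $\eps$ against every rule $b$. Take $\omega$ to be a uniformly random date, together with the history before that date and the buyers' random seeds. Play can be correlated through the history, but a buyer cannot respond to a rival's current signal.\footnote{This last restriction matters. \citet{Zhang} observes that signal-dependent deviations leave the coarse guarantee unchanged if a mediator who sees all signals chooses the actions.}

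Let $XRG(M)$ be the infimum of revenue over all information structures and contextual $0$-equilibria. Let $RG(M)$ be the infimum over all information structures and Bayes Nash equilibria, which is the usual guarantee over Bayes correlated equilibria \citep{BM}. Write $XRG_N^*$ and $RG_N^*$ for their suprema over mechanisms. A Bayes Nash equilibrium is a contextual $0$-equilibrium, and the latter induces a $0$-BCCE. Hence
\[
CRG_N^*\le XRG_N^*\le RG_N^* .
\]
Let $G_l$ denote the cdf of a sum of $l$ independent exponential variables with mean one.

\begin{theorem}[Contextual bidders]\label{thm:context}
For every prior on $[0,\bar v]$ and every $N\ge2$,
\begin{equation}\label{eq:sandwich}
\sup_{c>0}\frac1c\sum_{l=1}^N\Phi_\mu\big(G_l(c)\big)\le XRG_N^*\le RG_N^*\le\int F^{-1}\big(G_{N+1}(x)\big)\,dG_N(x).
\end{equation}
As $N\to\infty$, both $m-XRG_N^*$ and $m-RG_N^*$ equal $(D+o(1))/\sqrt N$.
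\end{theorem}

The proof is in Appendix \ref{app:context}. The lower bound comes from an auction in which buyers simultaneously request shares of the good and are served in a fixed order. Payments, which can be negative, depend only on a buyer's own request and on earlier ones. A small strictly convex fee makes best responses unique. The first buyer then faces a decision problem and has no regret only by solving it. Given that, the same is true of the second buyer, and so on.

\begin{corollary}[The factor of four]
Let $\mu$ be non-degenerate, and let $n(N)$ be the smallest number of buyers for which $CRG^*_{n(N)}\ge RG_N^*$. Then $n(N)/N\to4$. The same holds with $XRG^*_N$ in place of $RG_N^*$.
\end{corollary}

\begin{proof}
The shortfall $m-CRG_n^*$ is positive for every $n$, by Theorem \ref{thm:main} and Lemma \ref{lem:gauss} in Appendix \ref{app:char}. It is asymptotic to $2D/\sqrt n$ by Theorem \ref{thm:rate}. The shortfall it must match is asymptotic to $D/\sqrt N$ by Theorem \ref{thm:context}.
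\end{proof}

The factor is a ratio of variances. In both problems the seller gives up one unit of a sum of independent variables. These are exponential with variance $1$ for Bayesian bidders, and Bernoulli with variance at most $1/4$ for coarse bidders.

\section{Unknown Value Distribution}\label{sec:unknown}

Suppose the seller knows only $\bar v$ and the mean $m$. Let $\underline\mu$ be the prior on $\{0,\bar v\}$ with that mean. \citet{Zhang} shows that it is the worst prior for the first-price auction. It also determines the optimal mechanism.

\begin{corollary}[Known mean]
For every $N$ and $\eps\ge0$, the supremum over mechanisms of the guarantee across all priors on $[0,\bar v]$ with mean $m$ and all $\eps$-BCCE is \eqref{eq:main} evaluated at $\underline\mu$. Order auctions designed for $\underline\mu$ come arbitrarily close to it.
\end{corollary}

\begin{proof}
Theorem \ref{thm:main} at $\underline\mu$ gives the upper bound. An order auction designed for $\underline\mu$ satisfies \eqref{eq:cert} at every value. Since $\psi$ is concave, $\E_\mu[\psi]\ge\E_{\underline\mu}[\psi]$ for every $\mu$ on $[0,\bar v]$ with mean $m$.
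\end{proof}

\section{Conclusion}\label{sec:conclusion}

A seller of a common-value good who relies only on the absence of regret against fixed actions gains nothing by asking for more than an order. The optimal guarantee is \eqref{eq:main}. In large markets with a non-degenerate prior, this seller needs four times as many bidders as one who can rely on Bayesian play. Contextual learning with independent rounds removes the difference to first order.

Three questions remain open. I have not shown that $XRG_N^*=RG_N^*$ at finite $N$. The sequential auction is robust to vanishing regret, but the regret it tolerates may fall quickly with $N$, and I do not know the best dependence. Finally, when values differ across buyers, the identity of the winner affects the surplus, and the upper bound needs a new construction.

\appendix

\section{Proofs for Section \ref{sec:bound}}\label{app:upper}

\subsection*{Proof of Proposition \ref{prop:upper}}

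\emph{Step 1: duality.} Let $\sigma$ range over the weakly compact convex set of distributions on $V\times A$ with value marginal $\mu$. Let $\alpha=(\alpha_i)$ range over the convex set of profiles of nonzero, nonnegative, finitely supported measures on the sets $A_i$. Define
\[
L(\sigma,\alpha)=\E_\sigma\Big[\sum_it_i(a)+\sum_i\int\big(g_i(b,v,a)-\eps\big)\,\alpha_i(db)\Big].
\]
Then $\sup_\alpha L(\sigma,\alpha)$ is expected revenue if $\sigma$ is an $\eps$-BCCE, and $+\infty$ otherwise. The function $L$ is affine in each argument and continuous in $\sigma$. The minimax theorem of \citet{Fan} therefore gives
\[
\min_\sigma\sup_\alpha L=\sup_\alpha\min_\sigma L .
\]
Write $\alpha_i=\lambda_i\nu_i$, where $\lambda_i>0$ and $\nu_i$ is a probability measure. Both existence and the bound follow if, for each $\alpha$, some $\sigma$ has $L(\sigma,\alpha)\le W(\lambda)-\eps|\lambda|$.

\emph{Step 2: the distribution.} Draw the set $S$ of active buyers as in Section \ref{sec:bound}. Given $S$ with $|S|=k$, draw the following independently. The value is $F^{-1}(U)$, with $U$ uniform on $[C_{k-1},C_k]$. Each buyer $i\in S$ plays a draw from $\nu_i$, and the others play $0$. Unconditionally $U$ is uniform on $[0,1]$, so the resulting law $\sigma$ has value marginal $\mu$.

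Let $\bar q_i(S)$ and $\bar t_i(S)$ be the expected allocation and payment given $S$, and write $S+i$ for $S\cup\{i\}$. Given $S$, a buyer $i\in S$ gains zero on average by switching to a fresh draw from $\nu_i$. A buyer $i\notin S$ gains
\[
w_{|S|}\big[\bar q_i(S+i)-\bar q_i(S)\big]-\bar t_i(S+i)+\bar t_i(S).
\]

\emph{Step 3: cancellation.} For $i\notin S$ we have $\lambda_i\Pr(S)=\Pr(S+i)$. The terms in $\bar t_i(S+i)$ from revenue and from the gain therefore cancel. Buyer $i$'s contribution to $L(\sigma,\alpha)+\eps|\lambda|$ is
\[
\sum_{S\not\ni i}\Big\{\Pr(S+i)\,w_{|S|}\big[\bar q_i(S+i)-\bar q_i(S)\big]+(1+\lambda_i)\Pr(S)\,\bar t_i(S)\Big\}.
\]
Here $\bar t_i(S)\le0$, because buyer $i$ opts out, and $w_{|S|}\bar q_i(S)\ge0$. Dropping these terms and summing over buyers gives
\[
L(\sigma,\alpha)+\eps|\lambda|\le\sum_{T\ne\emptyset}\Pr(T)\,w_{|T|-1}\sum_{i\in T}\bar q_i(T)\le W(\lambda).
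\]

Finally, if $M$ is anonymous, then $\min_\sigma L(\sigma,\alpha)$ is concave in $\alpha$ and invariant under permutations of $(\alpha_i)$. Averaging over permutations does not lower it and equalizes the weights. \qed

\section{Proofs for Section \ref{sec:char}}\label{app:char}

\begin{lemma}[Rationing]\label{lem:ration}
Let $q_i(S)$ be the probability that $i$ wins the order auction when the buyers in $S$ order. If $|S|=k$, then $\sum_{i\notin S}\lambda_i\,q_i(S+i)=d_k$.
\end{lemma}

\begin{proof}
Both sides vanish for $k=N$. Otherwise, for $i\notin S$,
\[
\lambda_i\,q_i(S+i)=\frac1{e_k}\sum_{|B|=k,\ i\notin B}\frac{\lambda^{B+i}}{|S\setminus B|+1}.
\]
Put $B'=B+i$. Since $|S|=|B|$, we have $|S\setminus B|+1=|B\setminus S|+1=|B'\setminus S|$. Hence
\[
\sum_{i\notin S}\lambda_i\,q_i(S+i)=\frac1{e_k}\sum_{|B'|=k+1}\ \sum_{i\in B'\setminus S}\frac{\lambda^{B'}}{|B'\setminus S|}=\frac{e_{k+1}}{e_k}.\qedhere
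\]
\end{proof}

\subsection*{Proof of Proposition \ref{prop:lower}}

\emph{Step 1: the inequality.} Set $P_0=P_{N+1}=0$. If $k$ buyers order, Lemma \ref{lem:ration} shows that the left side of \eqref{eq:cert} is $P_k+d_k(v-P_{k+1})$. The sum in \eqref{eq:price} vanishes at $k=0$ and at $k=N+1$. Taking differences gives, for $0\le k\le N$,
\[
\rho_kP_k-\rho_{k+1}P_{k+1}=\rho_k\sum_j\delta_jx_j\big(C_j-\one\{j\ge k\}\big).
\]
Divide by $\rho_k$ and use $d_k=\sum_{j\ge k}\delta_j$ to obtain
\begin{equation}\label{eq:line}
P_k+d_k(v-P_{k+1})=\sum_j\delta_jx_jC_j+\sum_{j\ge k}\delta_j(v-x_j).
\end{equation}
Since $\delta_j\ge0$, the right side is at least $\psi(v)$.

\emph{Step 2: the expectation.} By \eqref{eq:Phi} and summation by parts,
\begin{equation}\label{eq:Wsum}
\E_\mu[\psi]=\sum_{j=0}^{N-1}\delta_j\Phi_\mu(C_j)=\sum_{k=0}^{N-1}d_k\rho_kw_k=W(\lambda).
\end{equation}
Integrating \eqref{eq:cert} against an $\eps$-BCCE now gives the revenue bound.

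\emph{Step 3: the prices.} The prices are linear in $x=(x_j)$, and \eqref{eq:line} is an algebraic identity in $x$ and $v$. The vector $x$ is $\bar v$ times a convex combination of the zero vector and the step vectors $(\one\{j\ge l\})_j$, $0\le l\le N-1$. It is therefore enough to show $0\le P_1\le\dots\le P_N\le1$ for a step vector.

Let $\beta=\sum_{j\ge l}\delta_jC_j$. Then $\beta\le d_l$, and $\beta\le\sum_j\delta_jC_j=1-\rho_0\le1$. Use \eqref{eq:line} with $v=0$ for $k\le l$ and with $v=1$ for $k\ge l$. Multiplying by $\rho_k$ and telescoping gives
\[
P_k=(d_l-\beta)\frac{C_{k-1}}{\rho_k}\quad(k\le l),\qquad
P_k=1-(1-\beta)\frac{1-C_{k-1}}{\rho_k}\quad(l\le k\le N).
\]
Because $d_k$ is nonincreasing, $C_{k-1}/\rho_k=1/d_{k-1}+1/(d_{k-1}d_{k-2})+\cdots$ is nondecreasing in $k$, and $(1-C_{k-1})/\rho_k=1+d_k+d_kd_{k+1}+\cdots$ is nonincreasing. Thus the prices rise from $P_0=0$ to $P_N=\beta\le1$. \qed

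\subsection*{Attainment in Theorem \ref{thm:main}}

Take a maximizing sequence $\lambda^n$ along which the probabilities $p^n$ converge to some $p\in[0,1]^N$. Let $j$ be the number of buyers with $p_i=1$. Let $\lambda'$ be the limiting weights of the $N'$ buyers with $0<p_i<1$, and use primes for the objects built from $\lambda'$. If $N'=0$, set $W(\lambda')=0$.

Then $\rho_k^n\to\rho'_{k-j}$ for every $k$, and $w_k^n\to w'_{k-j}$ for $j\le k\le j+N'$. Since every $w_k^n$ lies in $[0,\bar v]$, the terms of \eqref{eq:W} with $k\ne j$ have a sum converging to $W(\lambda')$.

If $\eps>0$, the sequence $\lambda^n$ is bounded. Then $j=0$, there is no other term, and $|\lambda^n|\to|\lambda'|$. If $\eps=0$ and $j\ge1$, the remaining term is at most $F^{-1}(C^n_{j-1})$. This tends to zero when $0$ is in the support of $\mu$, because $C^n_{j-1}\to0$. In all these cases the supremum equals $W(\lambda')-\eps|\lambda'|$, which the order auction among the $N'$ buyers guarantees. \qed

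\subsection*{Proof of Theorem \ref{thm:rate}}

Let $\varsigma^2=\sum_ip_i(1-p_i)$ be the variance of $K$.

\begin{lemma}[Normal approximation]\label{lem:gauss}
Let $\mu$ be non-degenerate. There is $c_\mu>0$ such that $m-W(\lambda)\ge c_\mu/(4\varsigma+1)$ for all $N$ and $\lambda$. Along any sequence with $\varsigma\to\infty$, we have $\varsigma\,(m-W(\lambda))\to D$.
\end{lemma}

\begin{proof}
By \eqref{eq:Phi} and \eqref{eq:Wsum},
\[
m-W(\lambda)=\int_0^{\bar v}J(F(x))\,dx,\qquad J(u)=1-u-\sum_j\delta_j(C_j-u)^+ .
\]
The function $J$ is concave, and it is linear between consecutive points $C_k$. For $-1\le k\le N$,
\[
\sum_{j>k}\delta_j(C_j-C_k)=\sum_{l>k}\rho_ld_l=1-C_{k+1},\qquad\text{so}\qquad J(C_k)=\rho_{k+1}.
\]
In particular $J\ge0$, and concavity gives $J(u)\ge\min\{u,1-u\}\max_k\rho_k$. By Chebyshev's inequality, at most $4\varsigma+1$ integers carry probability at least $3/4$. This proves the first claim, with $c_\mu=\frac34\int_0^{\bar v}\min\{F,1-F\}\,dx$.

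Now let $\varsigma\to\infty$ and put $z_k=(k-\E K)/\varsigma$. The central limit theorem for bounded independent summands gives $\sup_k|C_k-\Psi(z_k)|\to0$. For $|\theta|\le\pi$,
\[
\big|\E e^{\mathrm i\theta K}\big|^2=\prod_i\big[1-2p_i(1-p_i)(1-\cos\theta)\big]\le e^{-4\varsigma^2\theta^2/\pi^2}.
\]
After rescaling $\theta$ by $\varsigma$, dominated convergence in the Fourier inversion formula gives $\sup_{k\in\mathbb Z}|\varsigma\rho_k-\varphi(z_k)|\to0$.

We have $\varphi(z_k)=I(\Psi(z_k))$ and $z_{k+1}-z_k\to0$, and both $\varphi$ and $I$ are uniformly continuous. Hence $\sup_k|\varsigma J(C_k)-I(C_k)|\to0$. The gaps between the points $C_k$ vanish uniformly, so $\varsigma J\to I$ uniformly on $[0,1]$. Integrating gives the second claim.
\end{proof}

Let $H$ be the minimum in \eqref{eq:rate}. Choosing $p\le1/2$ with $Np\to\infty$ and $\eps Np\to0$ shows that $H\to0$. At the minimizer, therefore, $Np(1-p)\to\infty$. Giving all buyers this probability and applying Theorem \ref{thm:main} and Lemma \ref{lem:gauss} yields $m-CRG_N^*(\eps)\le(1+o(1))H$.

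Conversely, take $\lambda$ within $H/N$ of the supremum in \eqref{eq:main}. Then $m-W(\lambda)\to0$, so $\varsigma\to\infty$ by the first part of the lemma. Let $\bar p$ be the average of the $p_i$. Jensen's inequality gives $\varsigma^2\le N\bar p(1-\bar p)$ and $|\lambda|\ge N\bar p/(1-\bar p)$. By the second part of the lemma, $m-W(\lambda)+\eps|\lambda|\ge(1-o(1))H$. This proves \eqref{eq:rate}.

For the two special cases, note that $H\ge2D/\sqrt N$, and that $p=1/2$ attains this asymptotically when $\eps N^{3/2}\to0$. Also
\[
H\ge\inf_{y>0}\{D/\sqrt y+\eps y\}=3(D/2)^{2/3}\eps^{1/3}.
\]
When $\eps N^{3/2}\to\infty$, the choice $Np=(D/(2\eps))^{2/3}$ has $p\to0$ and attains this asymptotically. \qed

\section{Proof of Theorem \ref{thm:context}}\label{app:context}

\emph{Step 1: a sequential auction.} Fix $c>0$ and an integer $n\ge1$, and put $\kappa=n/c$. Buyer $i$ requests $a_i\in\{0,\dots,n\}$ shares and receives the good with probability
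\[
q_i(a)=\tfrac1n\big(\min\{n,a_1+\dots+a_i\}-\min\{n,a_1+\dots+a_{i-1}\}\big).
\]
Let $\chi_i(a)=\one\{a_1+\dots+a_i<n\}$ and $a_i^+=\min\{a_i+1,n\}$. Replacing $a_i$ by $a_i^+$ raises $q_i$ by $\chi_i(a)/n$.

To define payments, let $\xi_1,\dots,\xi_N$ be independent on $\{0,\dots,n\}$, with $\Pr(\xi_i\ge j)=(\kappa/(1+\kappa))^j$ for $0\le j\le n$. Put $\gamma_l=\E[\chi_l(\xi)]$ and $y_l=F^{-1}(\gamma_l)$, and set
\[
\tau(a)=\frac1c\sum_{l=1}^Ny_l\big(\gamma_l-\chi_l(a)\big),\qquad
T_i(a_{\le i})=\E\big[\tau(a_{\le i},\xi_{>i})\big].
\]
Thus $T_0=0$ and $T_N=\tau$. Buyer $i$ pays
\[
t_i(a)=\E\big[T_i(a_{<i},\xi_i)\mid\xi_i\ge a_i\big]-T_{i-1}(a_{<i}),
\]
which is zero when $a_i=0$. Both $q_i$ and $t_i$ depend only on $a_{\le i}$.

For $j<n$ we have $\Pr(\xi_i=j\mid\xi_i\ge j)=1/(1+\kappa)$. Therefore
\[
(1+\kappa)\,t_i(a)-\kappa\,t_i(a_i^+,a_{-i})=T_i(a_{\le i})-T_{i-1}(a_{<i})
\]
when $a_i<n$, and the same identity is immediate when $a_i=n$. Summing over buyers,
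\begin{equation}\label{eq:seq}
\sum_it_i(a)+\kappa\sum_ig_i(a_i^+,v,a)=\tau(a)+\frac vc\sum_l\chi_l(a)\ge\frac1c\sum_l\big[y_l\gamma_l-(y_l-v)^+\big].
\end{equation}
By \eqref{eq:Phi}, the right side has expectation $\frac1c\sum_l\Phi_\mu(\gamma_l)$.

\emph{Step 2: uniqueness.} Fix $\eta>0$. In the actual mechanism, buyer $i$ submits a lottery $z_i\in\mathbb R^{n+1}$ over requests. The seller draws the requests independently and runs the auction of Step 1. Buyer $i$ also pays the fee $\eta\|z_i-z^0\|^2\in[0,2\eta]$, where $z^0$ is the point mass at zero and the norm is Euclidean. This is a compact continuous mechanism with opt-out action $z^0$. Write $\tilde u_i(v,z_{<i},z_i)$ for buyer $i$'s payoff. It is a linear function of $z_i$ minus the fee, and it is Lipschitz in each $z_j$ with a constant $\ell$ that depends only on the mechanism and $\bar v$.

Fix an information structure. Recursively, let $z_i^*(s_i)$ maximize $\E[\tilde u_i(v,z^*_{<i},z_i)\mid s_i]$ over $z_i$. The maximizer is the Euclidean projection of a measurable vector onto the simplex, so it is unique and measurable. By strong concavity, any other choice $z_i$ lowers this conditional expectation by at least $\eta\|z_i-z_i^*\|^2$. The profile $z^*$ is a Bayes Nash equilibrium.

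Now take a contextual $\eps$-equilibrium $z$, and let $\Delta_i^2=\E\|z_i-z_i^*\|^2$. Since $\omega$ is independent of $(v,s)$, the law of $(v,z^*_{<i})$ given $(s_i,\omega)$ is its law given $s_i$. Hence
\[
\eta\Delta_i^2\le\E\big[\tilde u_i(v,z^*_{<i},z_i^*)-\tilde u_i(v,z^*_{<i},z_i)\big]\le\eps+2\ell\sum_{j<i}\Delta_j .
\]
The second inequality replaces $z^*_{<i}$ by $z_{<i}$ and applies the equilibrium condition to the rule $z_i^*$. For $\eps=0$, induction gives $z=z^*$ almost surely. The same induction shows that every $\Delta_i$ tends to zero as $\eps\to0$, uniformly over information structures.

\emph{Step 3: the lower bound.} At $z^*$, buyer $i$ could instead submit the image of $z_i^*(s_i)$ under $a_i\mapsto a_i^+$. This raises the fee by at most $2\eta$ and is not profitable. The realized requests therefore satisfy $\E[g_i(a_i^+,v,a)]\le2\eta$, with $g_i$ as in Step 1. Fees are nonnegative, so by \eqref{eq:seq} revenue is at least
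\[
\frac1c\sum_l\Phi_\mu(\gamma_l)-2N\kappa\eta .
\]
Let $\eta\to0$ and then $n\to\infty$. The probability $\gamma_l$ is unchanged if the $\xi_i$ are replaced by uncapped geometric variables. Divided by $\kappa$, these converge in law to exponential variables with mean one. Hence $\gamma_l\to G_l(c)$, which proves the first inequality in \eqref{eq:sandwich}.

\emph{Step 4: the upper bound.} This step follows \citet{BD21}. Let $s_0,\dots,s_N$ be independent exponential variables with mean one, where nobody observes $s_0$. Put $\Sigma=s_1+\dots+s_N$, $h=F^{-1}\circ G_{N+1}$, and $v=h(\Sigma+s_0)$. Then $v$ has law $\mu$, and its expectation given the buyers' signals is $w(\Sigma)$, where
\[
w(x)=\int_x^\infty h(y)e^{x-y}\,dy .
\]
The function $w$ is Lipschitz, with $w'=w-h$ outside a countable set.

Fix any mechanism. A game with independent types, compact metric action sets, and bounded measurable payoffs that are continuous in actions has a Bayes Nash equilibrium in behavioral strategies \citep{Balder}. Fix one, and let
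\[
U_i(y)=\max_{b\in A_i}\E\big[w(y+\Sigma-s_i)\,q_i(b,a_{-i})-t_i(b,a_{-i})\big]
\]
be the payoff of type $y$. The maximands are uniformly Lipschitz in $y$. They are differentiable for $y>0$, because $\Sigma-s_i$ has a density. So $U_i$ is Lipschitz, and wherever it is differentiable its derivative equals that of the maximand at any best response. Thus $\E[U_i'(s_i)]=\E[w'(\Sigma)q_i(a)]$.

Opting out gives $U_i(0)\ge0$, and integration by parts gives $\E[U_i(s_i)]=U_i(0)+\E[U_i'(s_i)]$. Revenue is therefore
\[
\sum_i\E\big[w(\Sigma)q_i(a)-U_i(s_i)\big]\le\E\Big[h(\Sigma)\sum_iq_i(a)\Big]\le\E[h(\Sigma)],
\]
which is the last inequality in \eqref{eq:sandwich}.

\emph{Step 5: asymptotics.} For an integrable variable $Y$ with quantile function $F_Y^{-1}$, let
\[
\Lambda(Y)=\int_0^1F^{-1}(u)\,F_Y^{-1}(1-u)\,du .
\]
Suppose $\sqrt N(Y_N-1)$ converges in law to a standard normal variable and has bounded second moments. Its quantile functions then converge almost everywhere and are bounded in $L^2$, so they converge in $L^1$. Consequently
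\[
\sqrt N\big(m-\Lambda(Y_N)\big)\to\int_0^1F^{-1}(u)\Psi^{-1}(u)\,du=\int_0^{\bar v}\!\int_{F(x)}^1\Psi^{-1}(u)\,du\,dx=D .
\]
It remains to write both bounds in this form.

For the lower bound, take $c=N-N^{2/3}$ and let $X$ be Poisson with mean $c$. Since $\Pr(X\ge l)=G_l(c)$, the bound at this $c$ is $\Lambda(Y_N)$ with $Y_N=\min\{X,N\}/c$. The conditions on $Y_N$ follow from the central limit theorem, together with $\Pr(X>N)\to0$ and $|\min\{X,N\}-c|\le|X-c|$.

For the upper bound, let $\Gamma$ have cdf $G_{N+1}$. Since $dG_N(x)=(N/x)\,dG_{N+1}(x)$, the bound is $\E[h(\Gamma)N/\Gamma]=\Lambda(N/\Gamma)$. The variable $N/\Gamma$ has mean $1$ and variance $1/(N-1)$, and $\sqrt N(N/\Gamma-1)$ is asymptotically standard normal by the central limit theorem. Both bounds thus equal $m-(D+o(1))/\sqrt N$. \qed

\end{document}
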